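# Global convergence of two-layer networks with localised units via a volume bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a global convergence rate for finite-width two-layer networks in the mean-field scaling, trained by plain gradient flow or online stochastic gradient descent (SGD). The inputs lie on the $d$-dimensional sphere and each unit is active on a cap of radius $\delta$, as for a ReLU with a fixed bias. For every $C^2$ target, shifted by a constant to be positive, the excess risk of a width-$N$ network at time $t$ is at most $C(\delta^2+N^{-1}\delta^{-d-2}+t^{-1})^{(d+4)/(d+2)}$. We need no injected noise, regularisation, separation of time scales, or concavity, and all the units may start in a small region of the sphere. A similar bound holds when only the first layer is trained.

## 1 Introduction

Explaining why gradient methods minimise the non-convex risk of a neural network is a central open problem in learning theory. The picture is clear in the kernel regime, where the features hardly move (Jacot et al., 2018). In the mean-field scaling the features are learnt, but the general guarantees for the unmodified dynamics are conditional. They state that if the infinite-width flow converges, then its limit is optimal (Chizat and Bach, 2018; Wojtowytsch, 2020; Petit et al., 2026).

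Rates are known if one adds noise (Nitanda et al., 2022; Chizat, 2022b), slows down the first layer (Chizat, 2022a; Marion and Berthier, 2023), restricts to structured targets (Mahankali et al., 2023; Glasgow et al., 2025), or starts near the optimum (Chizat et al., 2026). Javanmard et al. (2020) proposed networks of $N$ bump-like units of radius $\delta$ as a nonparametric model in which to study the question. They proved convergence for strongly concave targets, in a limit where $N\to\infty$ and $\delta\to0$. They posed the quantitative dependence on $N$ and $\delta$ as an open challenge, and suggested that the concavity and the noise in their algorithm might both be unnecessary.

Here, we resolve these three points for inputs on a sphere. We give an explicit rate, at polynomial width and for arbitrary $C^2$ targets and input densities bounded away from zero. Our main result concerns the standard network, with signed outer weights and both layers trained at the same speed. We also treat the frozen outer weights of Javanmard et al. (2020). We know of no earlier global rate for the noiseless finite-width dynamics over such a class of targets.

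The proof never compares the network with its infinite-width limit. On the sphere, the Laplacian of the network in its parameters equals its Laplacian in the input. As a result, training expands volume in parameter space whenever the residual is rough. A randomly initialised trajectory cannot sustain this expansion, so the residual is regular most of the time. We then show that a network with a regular residual and a small gradient must fit the target.

Our bounds have an error floor, which vanishes with $\delta$. They do not cover units of fixed large support, such as ReLUs without bias.

## 2 Notation and setting

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, with its geodesic distance and spherical operators $\nabla$ and $\Delta$. Integrals, norms $\|\cdot\|_q$, and measures $|U|$ refer to the uniform probability on $\mathbb S$. The cap of centre $x$ and radius $r$ is $B(x,r)$.

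Examples are pairs $(x,y)$, where $x$ has density $p$ and $\mathbb E[y|x]=f(x)$. The network with parameters $\theta=(a_i,w_i)_{i\le N}\in(\mathbb R\times\mathbb S)^N$ is
$$F(x)=\frac1N\sum_{i=1}^N a_iK(x,w_i),\qquad K(x,w)=\sigma(w\cdot x).$$
Each unit is both a ridge function and a radial function. We set
$$u=F-f,\qquad R=\int pu^2,\qquad g=pu,\qquad W(w)=\int K(x,w)g(x)\,dx.$$
Thus $R$ is the excess risk. The gradient flow of $NR/2$ is $\dot\theta=V(\theta)$, given by
$$\dot a_i=-W(w_i),\qquad \dot w_i=-a_i\nabla W(w_i).\tag{1}$$

We fix $M\ge1$ and $\delta\in(0,1]$, and make the following assumptions.

1. The functions $p$ and $f$ are $C^2$ with values in $[1/M,M]$. Their gradients and Laplacians are bounded by $M$.
2. The kernel $K$ is non-negative, satisfies $\int K(x,w)dx=1$, vanishes when $\operatorname{dist}(x,w)\ge\delta$, and is $M\delta^{-d-1}$-Lipschitz in each argument. In particular, $K\le M\delta^{-d}$.
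3. The initial pairs $(a_i,w_i)$ are i.i.d., with a density bounded by $M$ on $[-1,1]\times\mathbb S$, and $\mathbb E[a_i|w_i]=0$.

Positivity of $f$ only requires a fixed output bias. For a target of any sign with $|f|\le M$, predict with $F-(M+1)$, so that $F$ is trained on $f+M+1$.

Throughout, $C$ denotes a constant depending only on $d$ and $M$, which may change between occurrences. Subscripts on $C$ indicate further dependencies, or label a fixed constant. We write $R_\emptyset=\int pf^2\in[M^{-2},M^2]$ for the risk of the zero network, and define
$$A^2=\frac1N\sum_i a_i^2,\qquad G=\frac1N\sum_i\big(W(w_i)^2+a_i^2|\nabla W(w_i)|^2\big),$$
$$H=\|\nabla u\|_2^2,\qquad Y=\|u\|_1+\|u\|_2^2,\qquad X=H+Y,\qquad D=\int\nabla g\cdot\nabla F.$$
A subscript $t$ means evaluation at $\theta_t$. We have $\|\nabla g\|_2^2\le CX$, and integration by parts gives
$$D=\int p|\nabla u|^2-\frac12\int u^2\Delta p-\int pu\,\Delta f\ \ge\ \frac HM-M^2Y.\tag{2}$$

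We partition $\mathbb S$ into the Voronoi *cells* of a maximal $\delta/2$-separated set. There are $n\le C\delta^{-d}$ cells, each of measure at most $C\delta^d$, and every point is within distance $\delta$ of at most $C$ cells. We let $m(\theta)$ be the smallest measure of a union of cells containing at least half of the $w_i$.

Finally, we use three standard inequalities for Lipschitz functions $\varphi$ on $\mathbb S$:
$$\iint|\varphi(x)-\varphi(x')|\le\pi\|\nabla\varphi\|_1,\qquad\iint_{\operatorname{dist}(x,x')\le2\delta}|\varphi(x)-\varphi(x')|^2\le C\delta^{d+2}\|\nabla\varphi\|_2^2,\tag{3}$$
$$\|\varphi\|_2^{2+4/d}\le C\big(\|\nabla\varphi\|_2^2+\|\varphi\|_2^2\big)\|\varphi\|_1^{4/d}.\tag{4}$$
To get (3), integrate $\nabla\varphi$ along the geodesic from $x$ to $x'$. Conditionally on its length, each point of this geodesic is uniform on $\mathbb S$. The bound (4) is Nash's inequality (see Bakry et al., 2014).

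## 3 Global convergence for continuous-time gradient flows

We start with the gradient flow, where the argument is simplest. Set
$$h=\delta^2+\frac1{N\delta^{d+2}},\qquad\beta=\frac2{d+2}.$$

**Theorem 1.** *Under assumptions 1–3, with probability at least $1-Ce^{-N\delta^d/C}$ on the initialisation, the flow (1) satisfies*
$$R_t\le C\Big(h+\frac1t\Big)^{1+\beta}\qquad\text{for all }t>0.$$

The ReLU $\sigma(z)=c_\delta(z-\cos\delta)_+$, normalised so that $\int K\,dx=1$, has $c_\delta\asymp\delta^{-d-2}$ and $|\nabla K|\le c_\delta\sin\delta$. It therefore satisfies assumption 2 once $M$ exceeds a constant depending on $d$, and we can optimise over $\delta$.

**Corollary 2.** *For these ReLU networks with $\delta=N^{-1/(d+4)}$, with the same probability, $R_t\le CN^{-2/(d+2)}$ for all $t\ge N^{2/(d+4)}$.*

The width required by Theorem 1 is within a factor of order $\delta^{-2}$ of the minimum, since order $\delta^{-d}$ caps are needed to cover most of the sphere. The result is also outside the kernel regime. Assumption 3 allows all the $w_i$ to start in a small cap, and the linearised network then vanishes outside a slightly larger cap. Some randomness is necessary, since units that start equal remain equal.

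We deduce the theorem from a deterministic statement, which we prove in Section 4. Its tolerance $\epsilon$ is there for SGD.

**Proposition 3.** *For each $C_0>0$ there are $\gamma\in(0,1)$ and $C'$, depending only on $(d,M,C_0)$, with the following property. Let $T\le1/h$ and $0\le\epsilon\le\min(\gamma,T^{-2})$. Let $(\theta_t)_{t\le T}$ be a piecewise continuous path with $R_0\le R_\emptyset+\gamma$, and put $\ell_t=2+\int_0^t\sqrt G$. Suppose that*

*(a) $R_t+\int_s^tG\le R_s+\epsilon$ for all $s\le t\le T$;*

*(b) $A_t\le\ell_t$ for all $t\le T$;*

*(c) $\int_0^tD+\frac12\log(1/m_t)\le C_0\ell_t^2$ for all $t\le T$ outside a set of measure at most $1/4$.*

*Then $R_t\le C't^{-1-\beta}$ for all $t\in(0,T]$.*

**Proof of Theorem 1.** Along the flow, $\dot R=-2G$ and $A_t\le1+\int_0^t\sqrt G$. So the flow exists for all $t\ge0$, and (a) and (b) hold with $\epsilon=0$. Assume first that $h\le1$, and take $T=1/h\le N$. We establish (c) in two steps, computing the Jacobian of the flow and then applying Markov's inequality. Clerico et al. (2025) use these two steps to prove generalisation bounds.

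For the first step, let $L$ range over the rotation fields $x_j\partial_k-x_k\partial_j$, $j<k$. They satisfy $\Delta=\sum L^2$, $|\nabla\varphi|^2=\sum(L\varphi)^2$, and $L_wK=-L_xK$. Hence
$$LW(w)=\int L_wK(x,w)\,g(x)\,dx=\int K(x,w)\,Lg(x)\,dx.\tag{5}$$
The map $w\mapsto K(\cdot,w)$ is $C^1$ into $L^2(\mathbb S)$ and continuous into $H^1(\mathbb S)$. We can thus differentiate the first integral in $\theta$ and the second in $w$, with jointly continuous derivatives. This shows that $V$ is $C^1$, even for ReLUs, and that $\Delta W(w)=-\int\nabla_xK(x,w)\cdot\nabla g(x)\,dx$. Consequently,
$$\frac{\operatorname{div}V}N=-\frac1N\sum_ia_i\Delta W(w_i)-\frac1{N^2}\sum_i\int p\,\big(K^2+a_i^2|\nabla_wK|^2\big)(x,w_i)\,dx\ \ge\ D-Ch(1+A^2).\tag{6}$$
The map $\theta_0\mapsto\theta_t$ is injective and, by Liouville's formula, has Jacobian determinant $\mathcal J_t=\exp\int_0^t\operatorname{div}V$.

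For the second step, define
$$\Pi(\theta)=2^{-n}\sum_U\prod_{i=1}^N\frac{1+\mathbf 1_U(w_i)/|U|}{2\pi(1+a_i^2)},$$
where $U$ ranges over non-empty unions of cells. Each product is a probability density, so $\int\Pi\le1$. Keep only the set $U$ attaining $m(\theta)$. By Jensen's inequality and $n\le CN$,
$$\frac1N\log\Pi(\theta)\ge\frac12\log\frac1{m(\theta)}-\log(1+A^2)-C.\tag{7}$$
Let $\rho_0\le M^N$ be the density of $\theta_0$, and set $Z_t=\Pi(\theta_t)\mathcal J_t/\rho_0(\theta_0)$. A change of variables gives $\mathbb EZ_t\le1$. The set $\{t\le T:Z_t>e^N\}$ therefore has expected measure at most $Ne^{-N}$. With probability at least $1-4Ne^{-N}$, its measure is at most $1/4$. Outside this set, (6) and (7) give
$$\int_0^tD+\frac12\log\frac1{m_t}\le C+\log(1+A_t^2)+Ch\int_0^t(1+A^2)\le C_0\ell_t^2,$$
since $ht\le1$. This is (c), with $C_0$ depending only on $d$ and $M$.

At initialisation, $F$ is an average of $N$ independent centred functions of $L^2$ norm at most $C\delta^{-d/2}$. So $\mathbb E\|F\|_2\le C(N\delta^d)^{-1/2}$, and the bounded differences inequality gives $R_0\le R_\emptyset+\gamma$ with probability at least $1-Ce^{-N\delta^d/C}$.

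Proposition 3 now proves the claim for $t\le1/h$, and monotonicity of $R$ extends it to later times. If $h>1$, the claim follows from $R_t\le R_0\le M^2+1$. ∎

## 4 From volume to risk

We now prove Proposition 3. By (a), the path satisfies $R\le M^2+2$. We assume this bound throughout the section, so that $Y\le C$, $\|F\|_2\le C$, and $D\ge-C$.

The first lemma says that a nearly stationary network is accurate wherever it is not small. If the network is also regular, it cannot be small on one sizeable region and accurate on another.

**Lemma 4.** *For $0<c\le1/(4M)$, let $S_0=\{|F|<c\}$, $S_1=\{F\ge2c\}$, and $J=A\sqrt G+\delta\sqrt X$. Then*
$$Y\le C_c\big(J+|S_0|\big),\qquad|S_0|\,|S_1|\le C_c\big(J+\sqrt{JX}\big).$$

**Proof.** Define
$$\omega(x)=M\delta^{-d}\int_{B(x,2\delta)}|g(x)-g(x')|\,dx'.$$
By Cauchy–Schwarz and (3), $\|\omega\|_2\le C\delta\sqrt X$. If $K(x,w_i)>0$, then $W(w_i)$ is an average of $g$ over a subset of $B(x,2\delta)$, with weights at most $M\delta^{-d}$. Hence $|g(x)-W(w_i)|\le\omega(x)$, and
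$$\int|F|\,(|g|-\omega)_+\le\frac1N\sum_i|a_i|\,|W(w_i)|\int K(x,w_i)\,dx\le A\sqrt G.$$
Outside $S_0$ we have $1+|u|\le C_c|F|$. Also, $|u|\le M(|g|-\omega)_++M\omega$ everywhere. It follows that
$$\int_{\mathbb S\setminus S_0}(|u|+u^2)\le C_c\big(A\sqrt G+\|F\|_2\|\omega\|_2\big)\le C_cJ.\tag{8}$$
On $S_0$ we have $|u|\le M+1$, which proves the first claim.

The second claim uses the isoperimetric argument of De Giorgi (1957). On $E=\{c<F<2c\}$ we have $|u|\ge2c$, because $f\ge4c$. So (8) gives $|E|\le C_cJ$. The function $\varphi=\min\{1,(F-c)_+/c\}$ equals $0$ on $S_0$ and $1$ on $S_1$. By (3),
$$|S_0|\,|S_1|\le\pi\|\nabla\varphi\|_1\le\frac\pi c\int_E(|\nabla u|+M)\le C_c\big(\sqrt{|E|H}+|E|\big).\qquad∎$$

Once the network beats the zero predictor, $S_1$ cannot be small, and the residual is controlled by $D$ and $G$.

**Lemma 5.** *If $R\le R_\emptyset-\gamma$ with $\gamma\in(0,1)$, then*
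$$X\le2MD+C_\gamma\big(A\sqrt G+\delta^2\big).$$

**Proof.** Take $c=\gamma/(8M)$ in Lemma 4. Expanding $R$ shows that $\int pfF\ge\gamma/2$, whereas
$$\int pfF\le2cM+M^2\|F\|_2|S_1|^{1/2}.$$
Hence $|S_1|\ge1/C_\gamma$, and Lemma 4 gives $Y\le C_\gamma(J+\sqrt{JX})$. Apply Young's inequality to $\sqrt{JX}$, and then to the term $\delta\sqrt X$ in $J$. This yields
$$(M^3+1)Y\le X/2+C_\gamma\big(A\sqrt G+\delta^2\big).$$
We conclude since $X\le MD+(M^3+1)Y$ by (2). ∎

**Proof of Proposition 3.** Constants may now depend on $C_0$. The conclusion is trivial for bounded $t$, so we may assume $T\ge4$. As $T\le\delta^{-2}$, we may also assume that $\delta$ is smaller than any fixed constant. We call a time *good* if (c) holds at it.

*Step 1: leaving the zero predictor.* We show that, for a small enough $\gamma$,
$$R_t\le R_\emptyset-\gamma\qquad\text{for all }t\in[1,T].\tag{9}$$
The constants in this step do not depend on $\gamma$. If (9) fails, then (a) gives $\int_0^1G\le3\gamma$ and $R_s\ge R_\emptyset-2\gamma$ for all $s\le1$. In particular $\ell_1\le4$. By (2) and (c), every good $s\le1$ satisfies
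$$\int_0^sH\le C,\qquad m_s\ge1/C.$$
There is a good time in $[2/3,1]$, so $\int_0^{2/3}X\le C$. The good times in $[0,2/3]$ have measure at least $5/12$. By Markov's inequality, one of them satisfies
$$X\le C,\qquad G\le24\gamma,\qquad m\ge1/C.\tag{10}$$

At this time, apply Lemma 4 with $c=1/(4M)$, and put $\kappa=\sqrt\gamma+\delta$. Then $J\le C\kappa$, while $Y\ge R/M\ge(M^{-2}-2\gamma)/M$. For small $\kappa$, the lemma gives first $|S_0|\ge1/C$ and then $|S_1|\le C\sqrt\kappa$. Therefore
$$\|(F-2c)_+\|_1\le\|F\|_2|S_1|^{1/2}\le C\kappa^{1/4}.$$
Since $u\le-2c+(F-2c)_+$, we have
$$W(w)\le-\frac{2c}M+M^2\delta^{-d}\int_{B(w,\delta)}(F-2c)_+.$$
If a cell contains a point where $W>-c/M$, the integral of $(F-2c)_+$ over its $\delta$-neighbourhood is at least $\delta^d/C$. These neighbourhoods have bounded overlap, so such cells have total measure at most $C\kappa^{1/4}$.

The fraction of units with $W(w_i)\le-c/M$ is at most $(M/c)^2G$, which is below $1/2$ for small $\gamma$. Hence $m\le C\kappa^{1/4}$. This contradicts (10) when $\gamma$ and $\delta$ are small. We fix such a $\gamma$, and (9) is proved.

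*Step 2: a bound in terms of the path length.* Let $4\le t\le T$, and pick a good $t'\in[t-1,t]$. By (9), Lemma 5 applies on $[1,t']$. We have
$$\int_1^{t'}D\le C_0\ell_t^2+C,\qquad\int_0^tA\sqrt G\le\int_0^t\ell\dot\ell\le\ell_t^2,\qquad\delta^2t\le1.$$
Thus $\int_1^{t'}X\le C\ell_t^2$, and some $s\le t$ has $X_s\le C\ell_t^2/t$. Nash's inequality (4) gives $R\le CX^{1+\beta}$. Using (a) and $\epsilon\le t^{-2}$, we obtain a constant $C_1$ such that
$$R_t+\epsilon\le C_1^2\,(\ell_t^2/t)^{1+\beta}.\tag{11}$$

*Step 3: the path length is bounded.* Extend $G$ by zero after $T$, and put
$$z_j=2^{-j/2}\ell_{2^j},\qquad b_j=\int_{2^j}^{2^{j+1}}G.$$
By Cauchy–Schwarz,
$$\sqrt2\,z_{j+1}\le z_j+\sqrt{b_j}.\tag{12}$$
Squaring gives $z_{j+1}^2\le\frac34z_j^2+\frac32b_j$. By (a), both $z_0$ and $\sum b_j$ are at most $C$, so $\sum z_j^2\le C$. Hence there is an index $2\le j_0\le C$ with $C_1z_{j_0}^\beta\le1/4$.

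For $j\ge2$, (a) and (11) give $\sqrt{b_j}\le C_1z_j^{1+\beta}$. Inserting this in (12),
$$\frac{\ell_{2^{j+1}}}{\ell_{2^j}}=\frac{\sqrt2\,z_{j+1}}{z_j}\le1+C_1z_j^\beta.$$
By induction, $z_{j+1}\le0.9z_j$ for all $j\ge j_0$. The product of these ratios over $j\ge j_0$ is therefore at most $C$. Since $\ell_{2^{j_0}}\le C$, we get $\ell_T\le C$, and (11) completes the proof. ∎

## 5 Discrete time dynamics

We now consider online SGD. At each step it draws a fresh example $(x,y)$, sets $r=F(x)-y$, and updates all the units simultaneously:
$$a_i\leftarrow a_i-\eta rK(x,w_i),\qquad w_i\leftarrow\frac{w_i-\eta ra_i\nabla_wK(x,w_i)}{|w_i-\eta ra_i\nabla_wK(x,w_i)|}.$$
The sampling noise is shared by all the units, so it cannot separate two equal ones. The proof still relies on the initialisation, and it needs each update to be injective. We therefore require a smoother activation, such as a normalised $(z-\cos\delta)_+^3$.

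**Theorem 6.** *In addition to assumptions 1–3, suppose that $|y|\le M$ and that $K$ is $C^2$ with $\|\nabla_w^2K\|\le M\delta^{-d-2}$. There is an absolute constant $q$ such that the following holds. Let $\bar T\ge1$, $\zeta\in(0,1)$, and $\eta\le\zeta(\delta^{d+2}/\bar T)^q/C$. With probability at least $1-\zeta-Ce^{-N\delta^d/C}$, the iterates satisfy*
$$R(\theta^k)\le C\Big(h+\frac1{k\eta}\Big)^{1+\beta}\qquad\text{for all }1\le k\le\bar T/\eta.$$

The proof is in Appendix A. With $N=\lceil\delta^{-d-4}\rceil$ and $\bar T=\delta^{-2}$, SGD reaches risk $O(\delta^{2+2\beta})$ from a number of examples polynomial in $\delta^{-d}$. We have not optimised this polynomial.

## 6 Extension to frozen outer weights

In the model of Javanmard et al. (2020), all the $a_i$ equal one and only the $w_i$ are trained. The network then integrates to one, and the target is normalised accordingly. Lemma 4 is no longer available, as it uses the gradient in the outer weights. We can replace it with an argument based on the gradient in the $w_i$, at the cost of a larger floor.

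**Theorem 7.** *Suppose that $a_i\equiv1$, that $\int f=1$, and that the initial $w_i$ are i.i.d. with density at most $M$. With these conditions in place of assumption 3, Theorems 1 and 6 hold for the dynamics of the $w_i$ alone, with*
$$h=\delta+\frac1{N\delta^{d+2}}.$$

The proof is in Appendix B.

## 7 Comparison with the literature

### 7.1 Comparison with displacement convexity

Javanmard et al. (2020) take uniform inputs on a convex body, and run projected SGD with added Gaussian noise. For an $\alpha$-strongly concave target, they bound the risk by $R_0e^{-2\alpha t}$ plus an unquantified error, which vanishes in an iterated limit.

Theorem 7 has an explicit error, needs neither concavity nor added noise, and allows non-uniform inputs. Their convexity argument is unavailable in our setting, since the only concave functions on a sphere are constant. On the other hand, their rate in time is exponential and dimension-free, whereas ours is polynomial with large constants. We also do not cover their domain, because projection onto a boundary is not injective.

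### 7.2 Comparison with other mean-field results

Chizat and Bach (2018), Wojtowytsch (2020), and Petit et al. (2026) allow general activations. They assume that the limiting dynamics converges and that the initial support is suitably spread, and they give no rate. Standard comparisons between finite and infinite width deteriorate exponentially in time (Mei et al., 2018). Mahankali et al. (2023) and Glasgow et al. (2025) reach polynomial width for classes of single-index targets. Their bounds are polynomial in the dimension, which is impossible over all $C^2$ targets.

Chizat et al. (2026) obtain polynomial rates for ReLU networks without bias on the sphere, also after shifting the target by a constant. Their theorem has no error floor. However, it concerns infinite width, non-negative weights, and an initialisation close to the target, and they point to signed weights as a further difficulty. Theorem 1 is global, holds at finite width, and allows signed weights, in exchange for localised units.

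### 7.3 Comparison with density-tracking arguments

Clerico et al. (2025) follow the density of a randomly initialised gradient method and apply Markov's inequality to bound its generalisation error. Condition (c) comes from the same change of measure, with a reference density designed to detect clustering. Banerjee et al. (2025) differentiate the joint entropy of the particles to get finite-particle rates for Stein variational gradient descent. For a nonlocal porous medium equation, Lions and Mas-Gallic (2001) control the gradient of a mollified density by entropy, which is an infinite-width counterpart of (2) and (6). Our contribution is to turn this regularity into a global risk bound for a trained network.

## 8 Conclusion

We have shown that plain gradient training of a finite two-layer network with localised units learns every $C^2$ target on the sphere, after a constant shift, at an explicit rate. The random initialisation keeps the residual regular, and this rules out stalling above the error floor. It remains open whether the floor can be removed at fixed $\delta$, whether widths close to $\delta^{-d}$ suffice, and whether the argument extends to domains with a boundary.

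## Appendix A. Omitted proof of Section 5

**Proof of Theorem 6.** We verify the hypotheses of Proposition 3 for $\theta_t=\theta^{\lfloor t/\eta\rfloor}$, with $T=\min(\bar T,1/h)$ and $\epsilon=\min(\gamma,\bar T^{-2})$. The bound $R_0\le R_\emptyset+\gamma$ holds with the same probability as before.

Put $\lambda=\delta^{-d-2}$ and $\Theta=\{\theta:\max_i|a_i|<C_2\lambda^2\bar T^2\}$, with $C_2$ fixed below. We write $Q$ for any quantity bounded by $C(\lambda\bar T)^{q'}$ with $q'$ an absolute constant. Finitely many such quantities occur, so we can choose $q$ and $C$ in the statement to make each $\eta Q$ as small a multiple of $\zeta$ as needed. Note that $1/\epsilon\le Q$.

*One step.* Embed the parameter space in $\mathbb R^{N(d+2)}$. For an example $z=(x,y)$, let $V_z=-Nr\nabla_\theta F(x)$, so that $\mathbb EV_z=V$. On $\Theta$, the component of $V_z$ belonging to each unit has norm at most $Q$. The derivative of $V_z$ is a block-diagonal map of norm at most $Q$, minus $N\nabla_\theta F\otimes\nabla_\theta F$. Since $|\nabla_\theta F|^2\le Q/N$, its operator norm is at most $Q$.

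The update is $\Psi_z(\theta)=\theta+\eta V_z(\theta)+e(\theta)$. If $v_i$ is the $w_i$-component of $\eta V_z$, the corresponding component of $e$ is
$$\frac{w_i+v_i}{\sqrt{1+|v_i|^2}}-w_i-v_i,$$
which vanishes to second order in $v_i$. So each component of $e$, and the operator norm of its derivative, are at most $\eta^2Q$.

Any two points of $\Theta$ are joined within $\Theta$ by a path of length at most twice their Euclidean distance. Hence $\Psi_z-\mathrm{id}$ is $\eta Q$-Lipschitz, and $\Psi_z$ is injective on $\Theta$.

Write the derivative of $\Psi_z$ as $\iota+E$, where $\iota$ is the inclusion of the tangent space and $\|E\|\le\eta Q$. The Jacobian determinant satisfies
$$\frac1N\log\operatorname{Jac}\Psi_z=\frac1{2N}\log\det\big(I+\iota^\top E+E^\top\iota+E^\top E\big)=\frac\eta N\operatorname{div}V_z+O(\eta^2Q).$$
Each unit moves by at most $\eta Q$, so a Taylor expansion of $F$, uniform in $x$, also gives
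$$R(\Psi_z\theta)-R(\theta)=-\frac{2\eta}N\langle V,V_z\rangle+O(\eta^2Q).$$

*Accumulated errors.* Stop the iterates at their first exit from $\Theta$. Consider three processes: the risk, the cumulative log-Jacobian divided by $N$, and the vector $(a_i)_i$ with the normalised Euclidean norm. Their increments have size at most $\eta Q$. Up to $O(\eta^2Q)$, the conditional means of the increments are
$$-2\eta G,\qquad\frac\eta N\operatorname{div}V,\qquad-\eta\,(W(w_i))_i.$$
There are at most $\bar T/\eta$ steps. By Doob's $L^2$ inequality, with probability at least $1-\zeta$, the change in each process stays within $\epsilon/4$ of the sum of these drifts. On this event, (a) and (b) hold up to $\bar T$ or the exit time, whichever comes first. The errors from incomplete steps are at most $\eta Q$ and are absorbed in $\epsilon$.

Now (a) and (b) give $A\le2+\sqrt{\bar T(M^2+2)}$. Hence $|r|\le C\lambda\sqrt{\bar T}$ and $\max_i|a_i|\le1+C\lambda^2\bar T^{3/2}$, with constants independent of $C_2$. For large $C_2$, the iterates therefore never exit $\Theta$.

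*The volume bound.* If $h>1$, the theorem follows from (a), so assume $h\le1$. Condition on the examples. On the open set of initial points whose first $k$ iterates lie in $\Theta$, the map $\theta^0\mapsto\theta^k$ is injective and $C^1$. Let $\mathcal J^k$ be its Jacobian determinant. Set $Z^k=\Pi(\theta^k)\mathcal J^k/\rho_0(\theta^0)$ on this set, and $Z^k=0$ elsewhere. Then $\mathbb EZ^k\le1$.

As in Theorem 1, with probability at least $1-4Ne^{-N}$, we have $Z^{\lfloor t/\eta\rfloor}\le e^N$ for all $t\le T$ outside a set of measure at most $1/4$. On the event of the previous step,
$$\frac1N\log\mathcal J^{\lfloor t/\eta\rfloor}\ge\frac1N\int_0^t\operatorname{div}V-1.$$
So (6) and (7) give (c), with $C_0$ depending only on $d$ and $M$. Proposition 3 proves the bound up to time $T$. For $T<t\le\bar T$, we use $R_t\le R_T+\bar T^{-2}$. ∎

## Appendix B. Omitted proof of Section 6

Here $F\ge0$, $\int u=0$, $A=1$, and $G=\frac1N\sum_i|\nabla W(w_i)|^2$. The following lemma replaces Lemma 5.

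**Lemma 8.** *If $R\le C$ and $\delta$ is smaller than a suitable constant, then $X\le2MD+C(\sqrt G+\delta)$.*

**Proof.** Let $P=e^{\delta\Delta}$ be the heat operator on $\mathbb S$. It is a self-adjoint Markov operator and commutes with the rotation fields. It satisfies $\|\nabla P\psi\|_\infty\le\delta^{-1/2}\|\psi\|_\infty$ (Bakry et al., 2014). By the spectral theorem,
$$\|\psi\|_2^2-\|P\psi\|_2^2\le2\delta\|\nabla\psi\|_2^2,\qquad\|\psi-P\psi\|_2^2\le\delta\|\nabla\psi\|_2^2.$$
Put $v=Pg$ and $\Xi=\sqrt G+\sqrt{\delta X}+\sqrt\delta\,X$.

Take $|\psi|\le1$. If $K(x,w_i)>0$, then $|P\psi(x)-P\psi(w_i)|\le\sqrt\delta$. By (5),
$$\Big|\int(P\psi)\,F\,Lg-\frac1N\sum_iP\psi(w_i)\,LW(w_i)\Big|\le\sqrt\delta\int F|Lg|\le C\sqrt{\delta X}.$$
The average over $i$ is at most $\sqrt G$ in absolute value, so duality gives $\|P(F\,Lg)\|_1\le C\Xi$. Next, Cauchy–Schwarz for the Markov kernel of $P$ gives
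$$|P(F\,Lg)-(PF)\,Lv|\le\big(P(F^2)-(PF)^2\big)^{1/2}\big(P|Lg|^2\big)^{1/2}.$$
The integral of the right-hand side is at most $\sqrt{2\delta}\,\|\nabla F\|_2\|\nabla g\|_2\le C\Xi$. Summing over $L$, we obtain $\int(PF)|\nabla v|\le C\Xi$.

We have $F\ge0$ and $MF\ge pf+g\ge M^{-2}+g$, so $M\,PF\ge(M^{-2}+v)_+$. With $\phi(z)=\frac12(M^{-2}+z)_+^2$, it follows that $\|\nabla\phi(v)\|_1\le C\Xi$. Moreover, $\|\phi(g)-\phi(v)\|_1\le C\|g-v\|_2\le C\Xi$.

Let $z_0$ be a median of $g$. Then $\phi(z_0)$ is a median of $\phi(g)$, and by (3),
$$\int|\phi(g)-\phi(z_0)|\le\iint|\phi(g(x))-\phi(g(x'))|\le C\Xi.\tag{13}$$
For $z\ge0$ we have $\phi(z)-\phi(0)=M^{-2}z+z^2/2$. For $-M^2\le z\le0$, convexity gives $\phi(0)-\phi(z)\ge|z|/(2M^6)$. Note that $g\ge-M^2$.

If $z_0\le0$, (13) bounds $\int g_+$ by $C\Xi$. If $z_0>0$, it bounds $\int g_-$ by $C\Xi$. Since $\int u_+=\int u_-$, both cases give $\|u\|_1\le C\Xi$.

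Now $|z_0|\le2\|g\|_1\le C\min(1,\Xi)$, so $|\phi(z_0)-\phi(0)|\le C\Xi$. Using (13) again gives $\int g_+^2\le C\Xi$. As $u_-^2\le Mu_-$, we conclude that $Y\le C\Xi$.

For small $\delta$, Young's inequality yields $(M^3+1)Y\le X/2+C(\sqrt G+\delta)$, and (2) finishes the proof. ∎

**Proof of Theorem 7.** At initialisation $\mathbb EF\le M$, and the bounded differences inequality gives $R_0\le C$ with probability at least $1-Ce^{-N\delta^d/C}$. Conditions (a)–(c) follow as in Theorems 1 and 6, after deleting the $a_i$ coordinates and the factors $1/(\pi(1+a_i^2))$ in $\Pi$.

In the proof of Proposition 3, Step 1 is unnecessary, since Lemma 8 holds at all times. Step 2 applies with Lemma 8 in place of Lemma 5, because now $\delta T\le1$. Step 3 is unchanged. ∎
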